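\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\mbH}{\mathbb H}
\newcommand{\maH}{\mathcal H}
\newcommand{\maJ}{\mathcal J}
\newcommand{\maE}{\mathcal E}
\newcommand{\maM}{\mathcal M}
\newcommand{\gre}{\mathbf e}
\newcommand{\esp}[1]{\mathbb E\left[#1\right]}
\newcommand{\Stab}{\textnormal{\textsc{Stab}}}
\newcommand{\ml}{\textnormal{\textsc{ml}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stability of matching on complete uniform hypergraphs]{A short proof of the stability theorem for stochastic matching on complete uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rahme and Moyal showed that the stochastic matching model on the complete $3$-uniform hypergraph with at least four nodes is stable if and only if every class has arrival probability below $1/3$. We give a short proof, based on a quadratic form that is unchanged by matchings. It applies to all complete $r$-uniform hypergraphs with more than $r\ge 2$ nodes, the threshold being $1/r$. For $r\ge3$ and at least $r+2$ nodes, the same form yields the exact stability region of Match the Longest when the complete hypergraph is deprived of hyperedges that pairwise share at most $r-2$ nodes. This contains the other stability theorem of Rahme and Moyal.
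\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In a stochastic matching model, items of finitely many classes arrive one by one and wait until they can leave in a compatible group. Mairesse and Moyal \cite{MM16} studied the case where the groups are the edges of a graph. Rahme and Moyal \cite{RM21} replaced the graph by a hypergraph, with kidney exchanges and assembly systems in mind. In both works the policies are \emph{greedy}: an incoming item that can be matched must be matched.

The main stability result of \cite{RM21}, Theorem 1 therein, concerns the complete $3$-uniform hypergraph on at least four nodes. Under any admissible policy, the model is stable if and only if each class has arrival probability below $1/3$. The proof introduces an auxiliary random walk in the quarter plane, obtains a Lyapunov function for it from the theory of Fayolle, Malyshev and Menshikov \cite{FMM95}, and compares the drifts of the two chains in the interior and on the axes. Theorem 2 of \cite{RM21} gives a sufficient condition for the stability of Match the Longest when some disjoint hyperedges are erased. Its proof enumerates four-step transitions.

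The model on the complete $r$-uniform hypergraph also describes a quantum entanglement switch. In that setting Nain, Vardoyan, Guha and Towsley \cite{NVGT20} settled stability for general $r$ and \emph{uniform} arrivals, by computing the transitions of an embedded chain and applying Foster's theorem to it. More recently, Mathieu \cite{Mat26} and Nguyen and Bu\v{s}i\'c \cite{NB26a,NB26b} characterized, on any hypergraph, the arrival rates for which \emph{some} policy is stable. For complete $r$-uniform hypergraphs this gives the threshold $1/r$ \cite[Proposition 4.5]{Mat26}. Their policies may postpone matchings, so these criteria do not give the stability of the greedy model. As reported in \cite{Mat26}, the greedy statement for general $r$ was conjectured in Rahme's thesis \cite{Rah21} and had remained open.

The purpose of this note is to prove Theorem 1 of \cite{RM21}, for every $r\ge2$, by a single one-step computation. If $x_i$ is the number of waiting items of class $i$, the quantity
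\[
r\sum_i x_i^2-\Big(\sum_i x_i\Big)^2
\]
is not affected by the matchings of the complete $r$-uniform hypergraph. Its drift is therefore due to arrivals alone, and is given by the same affine formula at every state. There is no auxiliary or embedded chain, no comparison and no boundary case. We also prove necessity from scratch, so that the only outside results used are Foster's theorem and Wald's identity. With one more term, the same function proves Theorem 2 of \cite{RM21}, and turns its sufficient condition into an exact one.

Quadratic Lyapunov functions are of course standard in this subject. For $r=3$, ours is proportional to one of the forms whose square root is used in \cite{RM21} (see Remark \ref{rem:form}), and truncations of its two terms are used separately in \cite{NVGT20} to compute the mean buffer size. The simplification comes from singling out the combination that is invariant under matchings.

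Sections \ref{sec:prelim} and \ref{sec:model} fix the notation and recall the model. Section \ref{sec:Ncond} deals with necessity. The two theorems are proved in Section \ref{sec:stable}, and Section \ref{sec:conclu} concludes.

\section{Preliminary}
\label{sec:prelim}

\subsection{General notation}
Let $\N=\{0,1,2,\dots\}$ and $V=\{1,\dots,q\}$, and let $\maM(V)$ be the set of probability measures on $V$ that charge every point. The canonical basis vectors of $\N^q$ are $\gre_1,\dots,\gre_q$. For $B\subset V$ and $x\in\N^q$ we write
\[
\bar B=V\setminus B,\qquad \gamma(B)=\sum_{i\in B}\gre_i,\qquad x(B)=\sum_{i\in B}x_i,\qquad \|x\|=x(V),
\]
and $\supp x=\{i\in V: x_i>0\}$.

\subsection{Hypergraphs}
Let $r\ge2$. An \emph{$r$-uniform hypergraph of order $q$} is a pair $\mbH=(V,\maH)$, where $\maH$ is a family of $r$-element subsets covering $V$. The elements of $V$ are the \emph{nodes} and those of $\maH$ the \emph{hyperedges}. The hypergraph is \emph{complete} if every $r$-element subset of $V$ is a hyperedge.

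\subsection{Two classical results}
Both can be found in \cite{Bre99}. Consider a Markov chain $(X_n)$ on a countable set $\maE$, with finitely many transitions out of each state. The \emph{drift} of a real function $G$ on $\maE$ is
\[
\Delta G(x)=\esp{G(X_{n+1})-G(X_n)\mid X_n=x}.
\]

\emph{Foster's theorem.} If the chain is irreducible and some $G\ge0$ satisfies $\Delta G\le-1$ outside a finite set, then the chain is positive recurrent.

\emph{Wald's identity.} Let $\xi_1,\xi_2,\dots$ be bounded, identically distributed random variables, adapted to a filtration $(\mathcal F_n)$, with $\xi_{n+1}$ independent of $\mathcal F_n$. For any stopping time $\tau$ of finite mean, $\esp{\xi_1+\dots+\xi_\tau}=\esp{\xi_1}\esp{\tau}$.

\section{The model}
\label{sec:model}

\subsection{System dynamics}
We use the model $(\mbH,\Phi,\mu)$ of \cite[Section 3.1]{RM21}, for an $r$-uniform hypergraph $\mbH=(V,\maH)$, a matching policy $\Phi$ and a measure $\mu\in\maM(V)$. The buffer is empty at time $0$. At each time $n\ge1$ an item of class $V_n$ arrives, the $V_n$ being i.i.d.\ of law $\mu$. If the newcomer and $r-1$ waiting items have classes that form a hyperedge, then one such group, selected by $\Phi$, leaves at once; its hyperedge is the \emph{type} of the matching. Otherwise the newcomer waits.

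Let $W_n$ be the word that lists the classes of the waiting items after step $n$, in order of arrival, and let $X_n\in\N^q$ count these items by class. If $X_n=x$ and $V_{n+1}=v$, then
\[
X_{n+1}=\begin{cases}
x+\gre_v&\text{if no matching occurs},\\
x+\gre_v-\gamma(H)&\text{if a matching of type $H$ occurs}.
\end{cases}
\]
Since matchings are never postponed, $X_n$ stays in
\[
\maE=\{x\in\N^q:\ \supp x\text{ contains no hyperedge}\}.
\]
Each $x\in\maE$ can be reached from $\mathbf 0$, by letting its items arrive in any order.

\subsection{Matching policies}
A policy is \emph{admissible} if its choice at time $n+1$ depends only on $W_n$, on $V_{n+1}$ and possibly on an independent random draw. Then $(W_n)$ is a Markov chain on the words that can be reached from the empty word. The policy \emph{Match the Longest} ($\ml$) selects, among the possible types $H$, one that maximizes $X_n(H)$, with ties broken uniformly at random. Under $\ml$ the process $(X_n)$ is a Markov chain too.

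\subsection{Stability of the matching model}
\label{subsec:stab}
The model is \emph{stable} if $(W_n)$ is positive recurrent, and $\Stab(\mbH,\Phi)$ is the set of $\mu\in\maM(V)$ for which it is stable. As every state of $(W_n)$ can be reached from the empty word, stability amounts to
\[
\esp{\tau}<\infty,\qquad\text{where }\tau=\inf\{n\ge1: X_n=\mathbf 0\}.
\]
In particular, the model is stable whenever $(X_n)$ is a positive recurrent Markov chain.

\section{A necessary condition of stability}
\label{sec:Ncond}

We use the counting argument of \cite{MM16} and \cite[Section 4]{RM21}. Applying it over one excursion from the empty buffer gives the strict inequality directly.

\begin{proposition}
\label{prop:nec}
Let $\mbH=(V,\maH)$ be $r$-uniform and $\Phi$ be admissible. Let $B\subset V$ and $k\in\N$ be such that $|H\cap B|\le k$ for all $H\in\maH$, with strict inequality for some $H_0\in\maH$. If $(\mbH,\Phi,\mu)$ is stable, then $\mu(B)<k/r$.
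\end{proposition}

\begin{proof}
Let $S=\sum_{n=1}^\tau\big(k/r-\mathbf 1_{\{V_n\in B\}}\big)$. The first $\tau$ items are partitioned into matched groups, and a group of type $H$ contributes $k-|H\cap B|$ to $S$. Hence $S\ge0$. Moreover $S>0$ when the classes of the first $r$ items form $H_0$, which has positive probability. By Wald's identity, $(k/r-\mu(B))\,\esp{\tau}=\esp{S}>0$.
\end{proof}

\section{Stable systems}
\label{sec:stable}

For $x\in\N^q$, define
\[
L(x)=r\sum_{i\in V}x_i^2-\|x\|^2.
\]
By the Cauchy--Schwarz inequality, $L(x)\ge0$ whenever $|\supp x|\le r$. Expanding the squares gives the effect of an arrival of class $v$ and that of a matching of type $H$:
\begin{align}
L(x+\gre_v)-L(x)&=r(2x_v+1)-(2\|x\|+1),\label{eq:arrival}\\
L(y-\gamma(H))-L(y)&=r\big(r-2y(H)\big)-\big(r^2-2r\|y\|\big)=2r\,y(\bar H).\label{eq:match}
\end{align}

\subsection{Complete $r$-uniform hypergraphs}
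Theorem 1 of \cite{RM21} is the case $r=3$ of the following result.

\begin{theorem}
\label{thm:complete}
Let $\mbH$ be the complete $r$-uniform hypergraph of order $q>r\ge2$. For every admissible policy $\Phi$,
\[
\Stab(\mbH,\Phi)=\{\mu\in\maM(V):\ \mu(i)<1/r\text{ for all }i\in V\}.
\]
\end{theorem}

\begin{proof}
As $q>r$, each node $i$ is avoided by some hyperedge. Necessity is thus Proposition \ref{prop:nec} for $B=\{i\}$ and $k=1$.

Conversely, assume that $\mu(i)<1/r$ for all $i$. Here $\maE=\{x:|\supp x|<r\}$. An arrival of class $v$ in state $x$ causes a matching exactly when $y=x+\gre_v$ has $r$ non-zero coordinates, and the type is then $H=\supp y$. So $(X_n)$ is a Markov chain, whatever $\Phi$ is. It is irreducible: from $x\neq\mathbf 0$, the arrival of $r-|\supp x|$ distinct absent classes leads to $x-\gamma(\supp x)$, and repeating this leads to $\mathbf 0$.

At a matching we have $y(\bar H)=0$, so by \eqref{eq:match} the departure leaves $L$ unchanged. The drift of $L$ is therefore the average of \eqref{eq:arrival} over $v$:
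\begin{equation}
\label{eq:drift}
\Delta L(x)=r-1-2\sum_{i\in V}\big(1-r\mu(i)\big)\,x_i .
\end{equation}
All the coefficients $1-r\mu(i)$ are positive, so $\Delta L\le-1$ outside a finite subset of $\maE$. Since $L\ge0$ on $\maE$, Foster's theorem shows that $(X_n)$ is positive recurrent.
\end{proof}

\begin{remark}
\label{rem:form}
The invariance can also be seen without computation. If $\supp y\subset H$ and $|H|=r$, then $L(y)$ is $r^2$ times the variance of the $r$ numbers $y_i$, $i\in H$, and a matching of type $H$ lowers all of them by one. For $r=3$ and $i\ne j$ we get $L(a\gre_i+b\gre_j)=2(a^2-ab+b^2)$. Up to a factor, this is the case $w=-u$ of the forms $ua^2+ub^2+wab$ that appear in \cite{RM21}.
\end{remark}

\subsection{Incomplete $r$-uniform hypergraphs}
Once hyperedges are erased, a matching may miss a class that is present in the buffer, and so increase $L$. Identity \eqref{eq:match} measures this increase exactly.

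\begin{theorem}
\label{thm:incomplete}
Let $r\ge3$ and $q\ge r+2$. Let $\maJ$ be a family of $r$-element subsets of $V$, any two of which share at most $r-2$ nodes, and let $\mbH'$ be the complete $r$-uniform hypergraph on $V$ with the elements of $\maJ$ erased. Then, for $\mu\in\maM(V)$, the model $(\mbH',\ml,\mu)$ is stable if and only if
\begin{equation}
\label{eq:cond}
\mu(i)<1/r\ \text{ for all }i\in V\qquad\text{and}\qquad\mu(\bar J)>1/r\ \text{ for all }J\in\maJ.
\end{equation}
\end{theorem}

\begin{proof}
If two $r$-element sets share exactly $r-1$ nodes, at least one of them is a hyperedge of $\mbH'$. Consequently:
\begin{itemize}
\item[(a)] every set of more than $r$ nodes contains a hyperedge;
\item[(b)] every set of fewer than $r$ nodes is contained in a hyperedge.
\end{itemize}
By (a), each node $i$ is avoided by some hyperedge. By (b), for each $J\in\maJ$ some hyperedge contains two nodes of $\bar J$. Proposition \ref{prop:nec} thus applies to $(B,k)=(\{i\},1)$ and to $(B,k)=(J,r-1)$, and shows that \eqref{eq:cond} is necessary.

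Now assume \eqref{eq:cond}. Choose $\delta\in(0,1)$ such that $1-r\mu(i)\ge\delta$ for all $i\in V$ and $r\mu(\bar J)-1\ge\delta$ for all $J\in\maJ$, and set $N(x)=\|x\|^2$. By (a), a state $x\in\maE$ is of one of two kinds.

\smallskip
(i) $|\supp x|<r$. Any matching then has type $\supp(x+\gre_v)$, where $v$ is the incoming class, so \eqref{eq:drift} holds at $x$. As the norm increases by at most one in a step,
\[
\Delta L(x)\le r-1-2\delta\|x\|\qquad\text{and}\qquad\Delta N(x)\le2\|x\|+1.
\]

(ii) $\supp x=J\in\maJ$. Let $m=\min_{i\in J}x_i$. An incoming item whose class is in $J$ waits. One whose class is in $\bar J$ can be matched with any $r-1$ classes of $J$, and $\ml$ leaves out a class holding $m$ items. By \eqref{eq:match}, this departure adds $2rm$ to $L$. So $\Delta L(x)$ is the right-hand side of \eqref{eq:drift} plus $2rm\,\mu(\bar J)$. Since $r\mu(\bar J)=\sum_{i\in J}(1-r\mu(i))$, we obtain
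\[
\Delta L(x)=r-1-2\sum_{i\in J}\big(1-r\mu(i)\big)(x_i-m)\le r-1.
\]
The increment of the norm is $1$ or $1-r$, with mean $1-r\mu(\bar J)\le-\delta$. Hence
\[
\Delta N(x)\le r^2-2\delta\|x\|.
\]

In both cases the function $G=2L+\delta N$, which is non-negative on $\maE$, satisfies
\[
\Delta G(x)\le r^2+2r-2\delta^2\|x\|.
\]
Finally, $(X_n)$ is irreducible, because any $x\ne\mathbf 0$ leads to a state of smaller norm. In case (i), let the classes missing from a hyperedge containing $\supp x$ arrive, using (b). In case (ii), let one class of $\bar J$ arrive. Foster's theorem completes the proof.
\end{proof}

\begin{remark}
Theorem 2 of \cite{RM21} treats $r=3$, $q\ge5$ and pairwise disjoint erased hyperedges. It asserts the stability of $\ml$ under three assumptions: $\mu(i)<1/3$ for all $i$; $\mu(T)>1/3$ for every set $T$ meeting all hyperedges; and a family of polynomial inequalities of degree four in $\mu$. For $J\in\maJ$, the set $\bar J$ meets all hyperedges of $\mbH'$. The first two assumptions therefore imply \eqref{eq:cond}, so Theorem \ref{thm:incomplete} contains that result and shows that the third assumption can be dropped.
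\end{remark}

\section{Conclusion and perspectives}
\label{sec:conclu}

On a complete $r$-uniform hypergraph of order $q>r$, the sufficiency of the condition $\max_i\mu(i)<1/r$ can be read off the single identity \eqref{eq:drift}. The same computation, with one correction term, handles Match the Longest on the hypergraphs of Theorem \ref{thm:incomplete}.

Both proofs use the fact that at most $r$ classes are present in the buffer, which keeps $L$ non-negative. Some restriction on the hypergraph is unavoidable, since there are (non-uniform) instances that can be stabilized, but by no greedy policy \cite[Section 4.1]{Mat26}. In both of our theorems the hyperedges are the bases of a matroid. We leave open whether Match the Longest has the largest possible stability region on every hypergraph of that kind.

\begin{thebibliography}{9}

\bibitem{Bre99}
P. Br\'emaud, \emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}, Springer, 1999.

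\bibitem{FMM95}
G. Fayolle, V. A. Malyshev and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.

\bibitem{MM16}
J. Mairesse and P. Moyal, Stability of the stochastic matching model, \emph{J. Appl. Probab.} \textbf{53} (2016), 1064--1077.

\bibitem{Mat26}
F. Mathieu, Online stochastic matchings: stability on hypergraphs, arXiv:2607.18935, 2026.

\bibitem{NVGT20}
P. Nain, G. Vardoyan, S. Guha and D. Towsley, On the analysis of a multipartite entanglement distribution switch, \emph{Proc. ACM Meas. Anal. Comput. Syst.} \textbf{4} (2020); arXiv:2212.01784.

\bibitem{NB26a}
D. D. Nguyen and A. Bu\v{s}i\'c, Stability in stochastic hypergraph matching I: necessary and sufficient criteria, arXiv:2607.23778, 2026.

\bibitem{NB26b}
D. D. Nguyen and A. Bu\v{s}i\'c, Stability in stochastic hypergraph matching IV: NCOND and general-weight case revisited, arXiv:2612.25965, 2026.

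\bibitem{Rah21}
Y. Rahme, \emph{Stochastic matching model on the general graphical structures}, PhD thesis, arXiv:2104.14775, 2021.

\bibitem{RM21}
Y. Rahme and P. Moyal, A stochastic matching model on hypergraphs, \emph{Adv. Appl. Probab.} \textbf{53} (2021); arXiv:1907.12711. Results are numbered here as in the arXiv version.

\end{thebibliography}

\end{document}
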